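\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\SW}{\mathcal{SW}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Wo}{W^{\circ}}
\newcommand{\one}{\mathbf{1}}

\title{Randomized Combinatorial Diffusion Auctions\\ That Dominate First-Layer VCG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller has $m$ heterogeneous items and can reach most buyers only through the invitations of other buyers. She can always run VCG among her own neighbors, so we call a diffusion auction \emph{safe} if, on every profile, its revenue and expected social welfare are at least those of that auction. Liu, Lian and Zhao studied this guarantee for identical units and left combinatorial valuations open. We give a randomized diffusion auction that is safe, truthful in expectation and individually rational in expectation, for all monotone valuations on all directed networks. It needs no prior, only a bound $n$ on the buyers' identifiers. For subadditive buyers, its expected welfare is within a factor $O(\log^3(nm))$ of the optimum of the entire network with one buyer's valuation ignored. A second version achieves $O(\sqrt m\log^3(nm))$ for all monotone valuations. We also prove that ignoring one buyer is necessary, that a factor $\Omega(\log(nm)/\log\log(nm))$ is unavoidable, and that complements force a polynomial factor.
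\end{abstract}

\section{Introduction}
Combinatorial auctions sell several different items to buyers who value bundles, as in markets for spectrum or transport routes. When the participants are known, the Vickrey--Clarke--Groves (VCG) mechanism allocates the items efficiently~\cite{vickrey,clarke,groves}. Often, however, the seller knows only a few buyers, and the others can be reached only through their competitors. A diffusion auction makes it a dominant strategy for each buyer to bid truthfully and to invite everyone she knows.

A seller who considers such an auction has two questions. Can it do worse than VCG among her neighbors, the \emph{first layer} of the network? And will it reach the value that lies further away?

The information diffusion mechanism (IDM)~\cite{idm} settles the first question for one item. Two extensions to identical units~\cite{gidm,dnamu} turned out to be manipulable. Liu, Lian and Zhao~\cite{ldm} then proposed the layer-based diffusion mechanism (LDM) for identical units and diminishing marginal utilities. It matches first-layer VCG in both welfare and revenue, using a known structural parameter $\mu$ of the network. They asked for improvements over VCG that do not need $\mu$, and named combinatorial auctions as the ultimate goal of the area. Neither IDM nor LDM gives a positive answer to the second question: both can miss almost all the value in the network.

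In this paper, we answer both questions for combinatorial valuations. Let $W$ be the optimal welfare of the whole network. Let $\Wo$ be the optimum after the valuation of the most important buyer is ignored. Everyone whom she invites still counts, so $\Wo$ is close to $W$ whenever no single valuation dominates, even on a path. Our \emph{buy-out mechanism} (BOM) has the following properties (Section~\ref{sec:bom}).
\begin{itemize}
\item For all monotone valuations and all directed networks, it is incentive compatible and individually rational for risk-neutral buyers. On every profile, its revenue and expected welfare are at least those of first-layer VCG.
\item If the buyers outside the first layer are subadditive, its expected welfare is at least $\Wo/O(\log^3(nm))$. A second version obtains $\Wo/O(\sqrt m\log^3(nm))$ for all monotone valuations.
\end{itemize}
BOM uses no value distribution, value range or network parameter, only a bound $n$ on the identifiers. Subadditive valuations include the setting of LDM. Section~\ref{sec:limits} shows that $\Wo$ cannot be replaced by $W$, that the polylogarithmic factor cannot be made constant, and that it cannot be extended to complements. Unlike LDM, BOM is randomized and may leave items unsold. Its constants are large, and we make no claim about its running time.

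Diffusion auctions for several items have also been studied with other aims. MUDAN~\cite{mudan} approximates the welfare of the buyers that it explores, and Guo et al.~\cite{guo} treat single-parameter buyers. Fang et al.~\cite{meta} and Li et al.~\cite{dcaf} give truthful combinatorial diffusion auctions without deficit. The former also compare welfare with the first layer, for a meta-mechanism whose truthfulness requires a non-sensitivity condition. Zhang et al.~\cite{pdm} use randomization to obtain welfare bounds with an additive loss for single-parameter buyers with bounded values. To our knowledge, no earlier combinatorial diffusion auction both dominates first-layer VCG and approximates a benchmark on the whole network.

\section{The Model}
A seller $s$ has a set $M$ of $m$ items. The potential buyers have identifiers in $N=\{1,\dots,n\}$, where $n\ge2$ is known. Any number of them may be unreachable. Buyer $i$ has a private type $(v_i,r_i)$. The valuation $v_i:2^M\to\mathbb R_{\ge0}$ is monotone with $v_i(\emptyset)=0$, and $r_i\subseteq N$ is the set of buyers whom she can invite. A valuation is \emph{subadditive} if $v(S\cup S')\le v(S)+v(S')$ for all $S,S'$. Buyer $i$ reports $(\hat v_i,\hat r_i)$ with $\hat r_i\subseteq r_i$.

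The seller's neighbors form the first layer $F$. A buyer is \emph{valid} if she can be reached from $s$ along reported invitations. Let $Q$ be the set of valid buyers. The members of $R=Q\setminus F$ are \emph{remote}.

\begin{definition}
A \emph{diffusion auction} measurably maps $F$ and the reports of the valid buyers to a lottery over allocations of disjoint bundles, and to payments. Invalid buyers receive and pay nothing.
\end{definition}

A buyer's utility is her expected value minus her payment. The social welfare $\SW$ is the expected total reported value, and the revenue $\Rev$ is the sum of the payments. Whenever we describe a random payment, its expectation is charged. Our revenue bounds therefore hold with certainty.

\begin{definition}
A diffusion auction is \emph{incentive compatible} (IC) if reporting $(v_i,r_i)$ maximizes $i$'s utility, whatever the others report. It is \emph{individually rational} (IR) if every report $(v_i,\hat r_i)$ gives her nonnegative utility, whatever the others report.
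\end{definition}

All the following quantities are computed from the reports. For a set $A$ of buyers, let $W(A)$ be the optimal welfare from allocating $M$ within $A$, and let
\[
\Wo(A)=\min_{j\in A}W(A-j),\qquad \Wo(\emptyset)=0.
\]
Write $g_j=\hat v_j(M)$. Let $T(A)$ be the second largest $g_j$ in $A$, or $0$ if $|A|\le1$. First-layer VCG has welfare $W(F)$ and revenue
\[
\Rev^{VCG}=W(F)-\sum_{i\in F}\bigl(W(F)-W(F-i)\bigr)\ge0.
\]

\begin{definition}
A diffusion auction is \emph{safe} if $\SW\ge W(F)$ and $\Rev\ge\Rev^{VCG}$ on every profile.
\end{definition}

\section{The Existing Mechanisms}
\subsection{What LDM Leaves Out}
Consider one item and the path $s\to a\to b\to c$, with values $1,H,H$ and $H>1$. LDM removes the potential competitors $b$ and $c$ before it decides on the first layer, so $a$ wins. The same happens in IDM. The welfare is $1$, whereas $\Wo(Q)=H$.

One could toss a coin between first-layer VCG and an approximately efficient auction. This is not safe, because it loses a fixed fraction of the welfare whenever the first layer is already the best market.

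\subsection{The Existing Mechanisms vs.\ Our Mechanism}
IDM and LDM reward a buyer as if she resold items to her descendants. BOM treats the whole first layer as the owner of the whole inventory, and lets the remote buyers buy it out together. It does not transfer single items, because VCG revenue is fragile~\cite{am}. For example, let $a$ value a pair of items at $2$ and let $b$ value the first item at $3$. The revenue is $2$. It falls to $0$ if a new buyer values the second item at $3$.

\subsection{The Difficulty of a Joint Purchase}
A buy-out must raise at least $W(F)$, which may take many remote buyers. We cannot simply run an auction and cancel it when the revenue is too low. A buyer would then change her bundle to make the sale go through.

Instead, we can serve a buyer when the \emph{other} buyers' reports show enough demand. This is truthful, but it fails near the threshold. There the valuable buyers are all pivotal, so they are exactly the ones excluded. BOM makes this failure exponentially unlikely. It then pays for the remaining loss with a cost-sharing auction among a small, randomly named group.

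\section{An Auction for the Remote Buyers}\label{sec:remote}
A \emph{remote auction} allocates items to remote buyers only and charges only them. We call it IC and IR if these properties hold for remote buyers. In this section we build a remote auction with high revenue. The following parameters are used throughout.

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Definition\\
\midrule
$K,\ \ell$ & $K=8n^3m$ and $\ell=\ln K$\\
$L,\ d$ & $L=\lceil8\log_2K\rceil+3$ and $d=\lceil\sqrt m\,\rceil$\\
$\rho$ & $16\ell L$ in the item version, $32d\ell L$ in the bundle version\\
$\Lambda,\ \beta$ & $\Lambda=40\rho$ and $\beta=4L\Lambda$\\
$A^*$ & item version: the buyers in $A$ with subadditive reports;\\
 & bundle version: all of $A$\\
\bottomrule
\end{tabular}
\end{center}

The auction sells \emph{claims} on bundles, with each item in at most $L$ of the claims sold. Claims are delivered by one of two lotteries.
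\begin{itemize}
\item \textbf{Item version.} Each item independently goes to each of its claimants with probability $1/L$, and otherwise to nobody.
\item \textbf{Bundle version.} Color the claims with $2dL$ colors so that claims of one color are disjoint, and deliver those of a uniformly random color. Such a coloring exists. A claim of at most $d$ items meets fewer than $dL$ others, so $dL$ colors suffice for these claims. There are at most $mL/d\le dL$ larger claims, and each gets its own color.
\end{itemize}
In both versions, the distribution of what a buyer receives depends only on her own claim $S$. Let $w_j(S)$ be its expected reported value, and let $\gamma_j=\max_S w_j(S)\le g_j$. Write $\gamma^{(2)}(A)$ for the second largest $\gamma_j$ in $A$, or $0$ if $|A|\le1$.

Order the remote buyers by their distance from $s$, breaking ties by identifier. A buyer's invitations do not affect the list of buyers before her.

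\begin{algorithm}[H]
\caption{Pricing Auction}\label{alg:pa}
\begin{algorithmic}[1]
\STATE With probability $1/2$, execute line 2 only. Otherwise start at line 3.
\STATE Draw $(j,z)$ uniformly from $N\times N$. If these are distinct remote buyers and $\gamma_j>K\gamma_z$, deliver to $j$ a claim maximizing $w_j$ and charge her $K\gamma_z$.
\STATE Set the price $p(e)$ of every item to $0$.
\FOR{$j\in R$ in order}
\STATE Let $b_j$ be the largest $\gamma_i$ of an earlier buyer, or $0$ if there is none. Raise every price below $b_j/K^2$ to $b_j/K^2$.
\STATE Draw an independent fee $\phi_j=b_jK^{x}$, with $x$ uniform on $[-2,2]$.
\STATE Let $S_j$ maximize $w_j(S)-\sum_{e\in S}p(e)$, and let $\eta_j$ be the maximum.
\STATE If $\eta_j>\phi_j$, then $j$ \emph{reserves} $S_j$. Her charge is $\phi_j+\sum_{e\in S_j}p(e)$, after which the prices in $S_j$ double.
\ENDFOR
\STATE Let $c_j=\gamma^{(2)}(R-j)/K^6$. If $\eta_j-\phi_j>c_j$, then $j$ buys the claim $S_j$ at her charge. Otherwise she buys nothing and receives the reward $c_j$.
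\STATE Deliver the claims that were bought.
\end{algorithmic}
\end{algorithm}

Rising prices with overselling come from~\cite{bgn,kv}, and bidding with the value of a lottery comes from~\cite{dfk}. Random entry fees and a benchmark that omits one buyer are used in~\cite{mv}. The rewards $c_j$ remove early buyers whose values turn out to be negligible, without changing the prices that anyone faces.

\begin{proposition}\label{prop:pa}
The pricing auction is feasible, IC and IR. Its revenue is at least $\Wo(R^*)/\rho$. Its rewards total at most $T(R)/(2\Lambda)$, and all its other payments are nonnegative.
\end{proposition}

The proof is in Appendix~\ref{app:remote}. We will also need to switch the auction off for individual buyers.

\begin{lemma}\label{lem:filter}
Take an IC and IR remote auction. Suppose that buyer $j$ is \emph{served}, meaning that her bundle and payment are carried out, only on an event independent of the auction's coins. If the probability of this event does not depend on $\hat v_j$ and is nondecreasing in $\hat r_j$, the auction remains IC and IR.
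\end{lemma}
\begin{proof}
Her utility is this probability times her original utility. The truthful report maximizes both factors, and a truthful valuation makes both nonnegative.
\end{proof}

\section{The Buy-out Mechanism}\label{sec:bom}
\subsection{Buying Out the First Layer}
\begin{definition}
A \emph{buy-out scheme} consists of two parts.
\begin{enumerate}
\item A probability $\sigma(y;A)$, determined by a number $y\ge0$ and a set $A$ of remote buyers with their reported valuations. It is nonincreasing and integrable in $y$, and nondecreasing in $A$.
\item For each $y$, an IC and IR remote auction that allocates nothing with probability at least $1-\sigma(y;R)$.
\end{enumerate}
\end{definition}

Put $\Phi(y;A)=\int_y^\infty\sigma(z;A)\,dz$ and $\Psi(y;A)=y+\Phi(y;A)$. For $i\in F$, let $D_i$ be the set of remote buyers who become invalid if $i$ invites nobody. These sets are pairwise disjoint, because each remote buyer has an invitation chain containing exactly one member of $F$.

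\begin{algorithm}[H]
\caption{The Diffusion Auction of a Buy-out Scheme}\label{alg:bo}
\begin{algorithmic}[1]
\STATE Compute $y=W(F)$ and an optimal first-layer allocation $(S_i)_{i\in F}$.
\STATE Run the remote auction for $y$.
\STATE On an event of probability exactly $1-\sigma(y;R)$ on which that auction allocates nothing, give each $i\in F$ the bundle $S_i$.
\STATE Charge each $i\in F$ the amount $(1-\sigma(y;R))\,\hat v_i(S_i)-U_i$, where
$U_i=\Psi(y;R)-\Psi(W(F-i);R\setminus D_i)$.
\end{algorithmic}
\end{algorithm}

These are Groves payments against a random outside offer for $M$, which exceeds $y$ with probability $\sigma(y;R)$. A reward of this form for a single first buyer appears in~\cite{pdm}. Define the \emph{cost} of a scheme by
\begin{equation}\label{eq:cost}
C(y)=y\,\sigma(y;R)+\sum_{i\in F}\bigl(\Phi(y;R)-\Phi(y;R\setminus D_i)\bigr).
\end{equation}
Its \emph{profit} $\Pi(y)$ is the revenue of its remote auction minus $C(y)$.

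For example, let two first-layer buyers value one item at $10$ and $8$. Suppose that the offer is $12$, and that it drops to $9$ if the second buyer invites nobody, while the first buyer's invitations do not affect it. The buy-out takes place, and the second buyer receives $12-10=2$. The cost is $10+2=12$.

\begin{lemma}\label{lem:buyout}
For every buy-out scheme, Algorithm~\ref{alg:bo} is IC and IR. With $y=W(F)$, it satisfies $\Rev\ge\Rev^{VCG}+\Pi(y)$ and $\SW\ge y+\Pi(y)$.
\end{lemma}
\begin{proof}
Remote buyers cannot affect $y$, so their incentives are those of the remote auction.

Let $i\in F$. The term $h_i=\Psi(W(F-i);R\setminus D_i)$ does not depend on her report. Let $y$ and $R$ result from her truthful report, and let $\hat y$ and $\hat R\subseteq R$ result from another report. Let $y'\le y$ be the welfare of the first-layer allocation chosen under that report, measured with her true valuation. The function $\Psi$ is convex and nondecreasing in its first argument, with subgradient $1-\sigma$. It is also nondecreasing in its second argument. So her utility is
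\[
\Psi(\hat y;\hat R)+(1-\sigma(\hat y;\hat R))(y'-\hat y)-h_i
\le\Psi(y';\hat R)-h_i\le\Psi(y;R)-h_i,
\]
and the last expression is her truthful utility. A truthful valuation gives her $U_i\ge0$ for any invitations.

The slope of $\Psi$ is at most $1$, so $U_i\le y-W(F-i)+\Phi(y;R)-\Phi(y;R\setminus D_i)$. Hence the first layer pays at least $\Rev^{VCG}-C(y)$ in total, which gives the revenue bound. By IR, the welfare of the remote buyers is at least their total payment $C(y)+\Pi(y)\ge y\sigma(y;R)+\Pi(y)$. The first layer adds $(1-\sigma(y;R))y$.
\end{proof}

\subsection{Three Schemes}
A mixture of buy-out schemes is a buy-out scheme, and its profit is the same mixture of their profits. \textbf{BOM is Algorithm~\ref{alg:bo} applied to the uniform mixture of the following three schemes.} It has an item version and a bundle version, according to the pricing auction used in Scheme~2.

\paragraph{Scheme 1: two large buyers.}
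Let $\sigma_1(y;A)=\one[T(A)>\Lambda y]$. Toss a fair coin between two auctions for the whole set $M$.
\begin{itemize}
\item Sell $M$ at price $\Lambda y$ to the first remote buyer with $g_j>\Lambda y$.
\item Treat $M$ as one item, and run the item version of the pricing auction, with the same $K$ and $L$, on the values $(g_j-\Lambda y)^+$. A buyer who receives $M$ pays an additional $\Lambda y$.
\end{itemize}
In either case, serve $j$ only if another remote buyer $i$ has $g_i>\Lambda y$.

\paragraph{Scheme 2: many buyers.}
Let $f_a(A)$ be the largest $f$ such that $a$ buyers in $A^*$ can receive disjoint bundles, each worth at least $f$ to its recipient. Put $f_a(A)=0$ if $|A^*|<a$. For an integer level $t\ge0$, define the offer
\[
Y_t(A)=\frac1\Lambda\max_{a\ge1}\ f_a(A)\,\bigl(a+\min\{a,t\}-L\bigr)^+ .
\]
Draw level $t$ with probability $2^{-t-1}$. Run the pricing auction, and serve $j$ only if $Y_t(R-j)>y$. Let $\sigma_2(y;A)=\sum_t2^{-t-1}\one[Y_t(A)>y]$.

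Raising $t$ by one usually makes up for the removal of any single buyer. The revenue at level $t+1$ then pays for the buy-out at level $t$. This can fail only when $t\ge a-1$, which has probability $2^{1-a}$.

\paragraph{Scheme 3: a named group.}
Draw each nonempty $B\subseteq N$ with probability $2^{-|B|}/\binom n{|B|}$, and do nothing with the remaining probability. Let
\[
q_B(y;A)=\one[B\subseteq A]\cdot\min\Bigl\{1,\frac{T(A\setminus B)}{\Lambda y}\Bigr\}^{|B|+1},
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. With probability $q_B(y;R)$, run the following auction in $B$. Choose a set $B'$ attaining
\[
O(B)=\max_{B'\subseteq B}\bigl(W(B')-5yH_{|B'|}\bigr),\qquad H_k=\sum_{i=1}^k\frac1i,
\]
preferring the empty set in a tie. Allocate $M$ optimally within $B'$, and charge each $j\in B$ her reported value minus $O(B)-O(B-j)$. Let $\sigma_B(y;A)=q_B(y;A)\one[O(B)>0]$, and let $\sigma_3$ be its expectation over $B$.

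The auction in $B$ is the potential mechanism for cost sharing~\cite{bd,do}. Since $B$ is named in advance, withholding invitations cannot remove a competitor without cancelling the auction.

\subsection{Properties}
\begin{theorem}\label{thm:ic}
Both versions of BOM are IC and IR for all monotone valuations on all directed networks.
\end{theorem}

By Lemma~\ref{lem:buyout}, it suffices to check that the three schemes are buy-out schemes. This is done in Appendix~\ref{app:ic}. The main step is the next lemma, which shows that the schemes cover each other's losses. Its proof is in Appendix~\ref{app:profit}.

\begin{lemma}\label{lem:profit}
On every profile and for every $y\ge0$, the profit of the uniform mixture satisfies $\Pi(y)\ge\bigl(\Wo(R^*)/\beta-y\bigr)^+$.
\end{lemma}

Lemmas~\ref{lem:buyout} and~\ref{lem:profit} give our main result.

\begin{theorem}\label{thm:main}
Both versions of BOM are safe for all monotone valuations on all directed networks. Moreover,
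\[
\SW\ge\max\Bigl\{W(F),\frac{\Wo(R^*)}{\beta}\Bigr\},\qquad
\Rev\ge\Rev^{VCG}+\Bigl(\frac{\Wo(R^*)}{\beta}-W(F)\Bigr)^+.
\]
Here $\beta=O(\log^3(nm))$ in the item version, and $\beta=O(\sqrt m\log^3(nm))$ in the bundle version.
\end{theorem}

\begin{corollary}\label{cor}
The bound $\SW\ge\Wo(Q)/(\beta+1)$ holds for the item version whenever the remote buyers are subadditive, and for the bundle version on every profile.
\end{corollary}
\begin{proof}
In both cases $R^*=R$, and $\Wo(Q)\le W(F)+\Wo(R)\le(1+\beta)\SW$.
\end{proof}

\section{The Limits of Safe Diffusion Auctions}\label{sec:limits}
We now show that the qualifications in Corollary~\ref{cor} are needed. The results apply to randomized mechanisms and use only trees. They are proved in Appendix~\ref{app:limits}.

The first result concerns the benchmark. Safety gives a lone neighbor of the seller the position of an owner, which creates an obstacle of the kind known from bilateral trade~\cite{ms,bd}.

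\begin{proposition}\label{prop:full}
For any $\alpha>0$, no safe, IC and IR diffusion auction has $\SW\ge\alpha W(Q)$ on all profiles, even with one item and two buyers.
\end{proposition}

The remaining bounds need only nonnegative revenue, which safety implies.

\begin{theorem}\label{thm:lower}
Suppose that an IC and IR diffusion auction always has $\Rev\ge0$, and has $\SW\ge\Wo(Q)/r$ on a class of valuations. Let $h\ge3$ be an integer.
\begin{enumerate}
\item For additive valuations with $n=h^{3h+2}$ and $m=h^h$, we have $r=\Omega(h)=\Omega(\log(nm)/\log\log(nm))$.
\item For single-minded valuations with $n=h^9$ and $m=h^8$, we have $r=\Omega(h)=\Omega(m^{1/8})$.
\end{enumerate}
\end{theorem}

\section{Conclusions}
We have shown that a seller with heterogeneous items can use diffusion without giving up any of the revenue or expected welfare of her local VCG auction. For subadditive buyers she also obtains, up to a polylogarithmic factor, the welfare of the whole network with one valuation ignored. The method reduces safety to the single inequality $\Pi\ge0$, which is linear in the buy-out scheme.

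Several questions remain. There is a gap between $\log(nm)/\log\log(nm)$ and $\log^3(nm)$ for subadditive buyers, and between the exponents $1/8$ and $1/2$ in general. We also do not know whether comparable guarantees are possible if every item must be allocated, or if the welfare must match first-layer VCG for every outcome of the lottery.

\appendix
\section{Missing Proofs in Section~\ref{sec:remote}}\label{app:remote}
\begin{proof}[Proof of Proposition~\ref{prop:pa}]
Let $\gamma^{(1)}\ge\gamma^{(2)}$ be the two largest values $\gamma_j$ in $R$, padded with zeros.

\textbf{Feasibility.} Every buyer who buys a claim in line 10 has $\gamma_j\ge\gamma^{(2)}/K^6$. This is clear for the top two buyers, and any other such buyer has $\gamma_j>c_j=\gamma^{(2)}/K^6$.

Suppose that $j_1,\dots,j_q$, in this order, buy claims containing an item $e$, with $q\ge3$. At $j_2$'s turn, the price of $e$ is at least $\gamma_{j_1}/K^2\ge\gamma^{(2)}/K^8$. So both $j_{q-1}$ and $j_q$ face a price of at least $2^{q-3}\gamma^{(2)}/K^8$. Both have a larger $\gamma_j$ than this price, and therefore $\gamma^{(2)}$ exceeds it too. Hence $q<3+8\log_2K\le L$.

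\textbf{Incentives.} In line 2, buyer $j$ faces a price that she cannot change, and withholding invitations can only cancel the offer. In the other branch, her prices and fee depend only on the coins and on earlier buyers. The reward $c_j$ does not depend on $\hat v_j$ and is nondecreasing in $\hat r_j$. Any report gives her either a claim at its charge or the reward. A truthful valuation selects the best of these options, which is worth at least $c_j\ge0$.

\textbf{Rewards.} They total at most $nT(R)/K^6$. Since $K\ge64$, we have $16\ell L\le K^2$, and thus $\Lambda\le80mK^2\le K^4$. So $n/K^6\le1/(2\Lambda)$.

\textbf{Revenue.} Let $Z$ be $\Wo(R)$ computed with the functions $w_j$ in place of the valuations. Then $\gamma^{(2)}\le Z\le n\gamma^{(2)}$. In the bundle version, $w_j=\hat v_j/(2dL)$. In the item version, the delivered set is distributed as one part of a uniformly random partition of the claim into $L$ parts, so subadditivity gives $w_j\ge\hat v_j/L$. In both versions it therefore suffices to prove that the revenue is at least $Z/(16\ell)$. If $\gamma^{(2)}=0$, there are no rewards and this is immediate. Assume $\gamma^{(2)}>0$.

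\textbf{Case 1: $\gamma^{(1)}>K\gamma^{(2)}$.} Line 2 earns at least $K\gamma^{(2)}/n^2\ge8n\gamma^{(2)}$, and the other branch loses at most $n\gamma^{(2)}$. The average exceeds $Z$.

\textbf{Case 2: $\gamma^{(1)}\le K\gamma^{(2)}$.} Line 2 has nonnegative revenue, so consider the other branch. Put $\varepsilon=\gamma^{(2)}/K$. Then $b_j/K^2\le\varepsilon$ for all $j$.

Let $j_0$ be the last buyer with $\gamma_j>K^2b_j$. She exists because the first buyer with $\gamma_j>0$ qualifies. Let $J$ be the set of buyers after her. Every buyer before her has $\gamma_j\le b_{j_0}<\gamma^{(1)}/K^2\le\varepsilon$. So there are disjoint bundles $(O_j)_{j\in J}$ with $\sum_{j\in J}w_j(O_j)\ge Z-n\varepsilon$.

Before $j_0$ chooses, every price is at most $2\varepsilon$, and just afterwards it is at most $4\varepsilon$. Later executions of line 5 add at most $\varepsilon$ in total to each price. Later doublings add exactly $I$ to the sum of the prices, where $I$ is the total of the item prices in the charges of $J$. The final prices therefore sum to at most $5m\varepsilon+I$. Prices never fall, and each $j\in J$ could have chosen $O_j$. Thus
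\begin{equation}\label{eq:surplus}
I+\sum_{j\in J}\eta_j\ge Z-(n+5m)\varepsilon .
\end{equation}

Fix $j\in J$ and the earlier fees. Then $\eta_j\le\gamma_j\le K^2b_j$, and $\phi_j$ has density $1/(4\ell\phi)$ on $[b_j/K^2,K^2b_j]$. The expected fee in her charge, counted as $0$ if she does not reserve, is
\[
\frac{(\eta_j-b_j/K^2)^+}{4\ell}\ge\frac{\eta_j-\varepsilon}{4\ell}.
\]
She reserves without buying only if $\phi_j\in[\eta_j-c_j,\eta_j)$. This has probability at most $c_jK^2/(4\ell b_j)$, and the charge that is lost is at most $\gamma_j\le K^2b_j$. The expected loss is at most $c_jK^4/(4\ell)\le\varepsilon/(4\ell)$. Each reward is also at most $\varepsilon/(4\ell)$.

Taking expectations in \eqref{eq:surplus}, the revenue of this branch is at least
\[
\frac{Z-(4n+5m)\varepsilon}{4\ell}\ge\frac Z{8\ell},
\]
because $\varepsilon\le Z/K$ and $4n+5m\le K/2$. The branch is chosen with probability $1/2$.
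\end{proof}

\section{Missing Proofs in Section~\ref{sec:bom}}
\subsection{Proofs Related to Incentive Compatibility}\label{app:ic}
\begin{proof}[Proof of Theorem~\ref{thm:ic}]
Each of $\sigma_1,\sigma_2,\sigma_3$ is nonincreasing in $y$, nondecreasing in $A$, and zero for large $y$. It remains to check the remote auctions.

\textbf{Scheme 1.} The first auction is a posted price. In the second, let $g$ be a buyer's true value for $M$. If the pricing auction gives her $M$ with probability $x$ and charges her $p$, her utility is $(g-\Lambda y)x-p$. For $g\ge\Lambda y$, this is her utility in the pricing auction with value $g-\Lambda y$. For $g<\Lambda y$, it is at most $-p$, the utility of a buyer with value $0$. A truthful valuation attains this bound, because a buyer who enters with value $0$ receives no item. So both auctions are IC and IR, and Lemma~\ref{lem:filter} applies.

If $T(R)\le\Lambda y$, at most one buyer has $g_j>\Lambda y$, and she is not served. The others receive no item, and all rewards are zero. Thus nothing is allocated or paid when $\sigma_1=0$.

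\textbf{Scheme 2.} The number $Y_t(R-j)$ does not depend on $\hat v_j$ and is nondecreasing in $\hat r_j$, so Lemma~\ref{lem:filter} applies. Someone is served only if $Y_t(R)>y$.

\textbf{Scheme 3.} Fix $B$. The auction in $B$ is a Groves mechanism whose outcomes are a set $B'$ and an allocation within it. A truthful member has utility $O(B)-O(B-j)\ge0$. The probability $q_B(y;R)$ does not depend on the members' valuations and is nondecreasing in their invitations, so Lemma~\ref{lem:filter} applies. Buyers outside $B$ have utility $0$. The auction is run and selects a nonempty set with probability $\sigma_B(y;R)$.
\end{proof}

\subsection{Proofs Related to Welfare and Revenue}\label{app:profit}
Fix a profile and $y\ge0$. If $R=\emptyset$, all profits are zero and Lemma~\ref{lem:profit} holds, so assume $R\ne\emptyset$. Write $T=T(R)$ and $X=\Wo(R^*)$. Let $\Pi_1,\Pi_2,\Pi_3$ be the profits of the three schemes.

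\begin{lemma}\label{lem:one}
If $T>\Lambda y$, then $\Pi_1\ge18T/\Lambda$. Otherwise $\Pi_1=0$.
\end{lemma}
\begin{proof}
Here $\Phi(y;A)=(T(A)/\Lambda-y)^+$. If $T\le\Lambda y$, both the cost and the revenue vanish. Let $T>\Lambda y$. At most two sets $D_i$ contain one of the two top buyers, so the cost is at most $y+2(T/\Lambda-y)\le2T/\Lambda$. Everyone is served, so by Proposition~\ref{prop:pa} the revenue is at least
\[
\frac{\Lambda y}2+\frac{T-\Lambda y}{2\rho}\ge\frac T{2\rho}=\frac{20T}\Lambda.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:three}
If $T>\Lambda y$, then $\Pi_3\ge-10T/\Lambda$. Otherwise $\Pi_3\ge(2n)^{-|B|}\,y\,\sigma_B(y;R)\ge0$ for every nonempty $B\subseteq R$.
\end{lemma}
\begin{proof}
A group not contained in $R$ has no cost and no revenue. Fix $B\subseteq R$ of size $k\ge1$. If the auction in $B$ selects $B'\ne\emptyset$ and gives $S_j$ to $j\in B'$, then removing $j$ shows that
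\[
O(B-j)\ge O(B)-\hat v_j(S_j)+5y/|B'|.
\]
So $j$ pays at least $5y/|B'|$. Members outside $B'$ pay $0$. The revenue given $B$ is therefore at least $5y\sigma_B(y;R)$.

Let $\Phi_B=\int_y^\infty\sigma_B(z;R)\,dz$. Removing $D_i$ changes $\sigma_B$ only if $D_i$ meets $B$ or contains one of the two top buyers of $R\setminus B$. This happens for at most $k+2\le3k$ buyers $i$. By \eqref{eq:cost}, the cost given $B$ is at most $y\sigma_B(y;R)+3k\Phi_B$.

If $T>\Lambda y$, we use
\[
\Phi_B\le\int_0^\infty\min\{1,T/(\Lambda z)\}^{k+1}dz=(1+1/k)\,T/\Lambda.
\]
The cost given $B$ is at most $(3k+4)T/\Lambda$, and $\sum_{k\ge1}2^{-k}(3k+4)=10$.

Now let $T\le\Lambda y$. If $y=0$, then $\sigma_B$ vanishes identically. Otherwise $\sigma_B(z;R)\le(y/z)^{k+1}\sigma_B(y;R)$ for $z\ge y$, so $\Phi_B\le y\sigma_B(y;R)/k$. Thus every group $B$ has profit at least $y\sigma_B(y;R)\ge0$. It is drawn with probability at least $(2n)^{-k}$.
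\end{proof}

For Scheme~2, call a level $t$ \emph{active} if $Y_t(R)>y$, and \emph{full} if every remote buyer is served at that level. For an active level, fix a maximizer $a_t$ in the definition of $Y_t(R)$. Fix also a group $B_t\subseteq R^*$ of $a_t$ buyers that attains $\varphi_t=f_{a_t}(R)$. Then
\begin{equation}\label{eq:witness}
L/2<a_t\le n,\qquad 0<\varphi_t\le T,\qquad \Lambda y<2a_t\varphi_t,\qquad a_t\varphi_t\le2X.
\end{equation}
The last inequality holds because $X\ge(a_t-1)\varphi_t$ and $a_t\ge2$. Call an active level \emph{thin} if $a_t\le t+1$. Put
\[
G=\sum_{t\text{ full}}2^{-t-1}X/\rho.
\]

\begin{lemma}\label{lem:two}
If $t$ is active and not thin, then $t+1$ is full. Moreover,
\[
\Pi_2\ge\frac G2-\frac{T}{2\Lambda}\one[T>\Lambda y]-E,
\qquad\text{where } E=\sum_{t\text{ thin}}2^{-t-1}\,\frac{5nT}{\Lambda}.
\]
\end{lemma}
\begin{proof}
Let $t$ be active with $a=a_t\ge t+2$. For every $j$ we have $f_{a-1}(R-j)\ge\varphi_t$, and
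\[
a-1+\min\{a-1,t+1\}=a+t=a+\min\{a,t\}.
\]
Hence $Y_{t+1}(R-j)\ge Y_t(R)>y$, so $t+1$ is full.

An inactive level has no cost and no revenue. The cost of an active level is at most
\[
y+\sum_{i\in F}\bigl(Y_t(R)-Y_t(R\setminus D_i)\bigr).
\]
The function $(a+\min\{a,t\}-L)^+$ is $2$-Lipschitz in $a$ and vanishes at $a=0$. Using the group $B_t\setminus D_i$, the $i$-th term is thus at most $2\varphi_t|B_t\cap D_i|/\Lambda$. The sets $D_i$ are disjoint, so by \eqref{eq:witness} the cost is at most $4a_t\varphi_t/\Lambda$.

By Proposition~\ref{prop:pa}, a full level earns at least $X/\rho$, and any other active level loses at most $T/(2\Lambda)$ in rewards. If $T>\Lambda y$, these losses are covered by the second term of the claimed bound. If $T\le\Lambda y$, then $T/(2\Lambda)\le a_t\varphi_t/\Lambda$ by \eqref{eq:witness}. In both cases it remains to subtract at most $2^{-t-1}\cdot5a_t\varphi_t/\Lambda$ for each active $t$.

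For the thin levels these amounts total at most $E$. For any other active level, the amount is at most
\[
2^{-t-1}\cdot\frac{10X}\Lambda=\frac12\cdot2^{-t-2}\,\frac X\rho,
\]
which is half of the contribution of the full level $t+1$ to $G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profit}]
We first show that
\begin{equation}\label{eq:total}
3\Pi(y)=\Pi_1+\Pi_2+\Pi_3\ge\frac G2+\frac{6T}\Lambda\one[T>\Lambda y].
\end{equation}
If there is no thin level, then $E=0$, and \eqref{eq:total} follows from Lemmas~\ref{lem:one}--\ref{lem:two}. Otherwise let $t$ be the smallest thin level, and write $a=a_t$ and $\varphi=\varphi_t$. Since $t\ge a-1$,
\[
E\le10n\,2^{-a}\,T/\Lambda .
\]

\textbf{Case 1: $T>\Lambda y$.} We have $2^a\ge2^{L/2}\ge K^4\ge10n$, so $E\le T/\Lambda$. The three lemmas give $3\Pi(y)\ge G/2+(18-10-\tfrac12-1)T/\Lambda$.

\textbf{Case 2: $T\le\Lambda y$.} Now $E\le10n\,2^{-a}y$, and it suffices to show that $\Pi_3\ge E$. Let $k=\lceil10a\ell/\Lambda\rceil$. Since $\Lambda\ge640\ell L$ and $a>L/2\ge4\log_2K$,
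\begin{equation}\label{eq:k}
(k+1)\log_2K\le\frac{10a\ell\log_2K}{\Lambda}+2\log_2K\le a .
\end{equation}
In particular $k+2\le a$. Choose $B\subseteq B_t$ of size $k$. By \eqref{eq:witness} and $H_k\le H_n\le\ell$,
\[
W(B)\ge k\varphi\ge10a\ell\varphi/\Lambda>5\ell y\ge5yH_k,
\]
so $O(B)>0$. At least two members of $B_t$ lie outside $B$, so $T(R\setminus B)\ge\varphi>\Lambda y/(2n)$. Hence $\sigma_B(y;R)\ge(2n)^{-k-1}$. Lemma~\ref{lem:three}, the bound $(2n)^3\le K$ and \eqref{eq:k} give
\[
\Pi_3\ge(2n)^{-2k-1}y\ge K^{-k}y\ge K\,2^{-a}y\ge10n\,2^{-a}y\ge E .
\]
This proves \eqref{eq:total}, and in particular $\Pi(y)\ge0$.

It remains to show that $y+\Pi(y)\ge X/\beta$. If level $0$ is active, it is not thin, because $a_0\ge2$. Then level $1$ is full, and \eqref{eq:total} gives $\Pi(y)\ge X/(24\rho)\ge X/\beta$.

Otherwise $Y_0(R)\le y$. We may assume $X>0$. Remove from $R^*$ a buyer with the largest $g_j$. Let $x_1\ge x_2\ge\cdots$ be the values that the remaining buyers receive in an optimal allocation among them. Every $x_a$ is at most $T$. For $a\ge2L$, we also have $x_a\le f_a(R)\le\Lambda y/(a-L)\le2\Lambda y/a$. Thus
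\[
X\le\sum_ax_a\le2LT+2\Lambda yH_n .
\]
By \eqref{eq:total}, $T/\Lambda\le y+\Pi(y)$. Since $H_n\le L$, we conclude that $X\le4L\Lambda(y+\Pi(y))=\beta(y+\Pi(y))$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:limits}}\label{app:limits}
We use the standard envelope formula~\cite{myerson}. Fix all invitations and the other buyers' reports, and let a buyer value a fixed bundle at $z$. Under IC, her probability $x(z)$ of receiving it is nondecreasing, and her utility satisfies $u(z)=u(0)+\int_0^zx(t)\,dt$.

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Take the path $s\to a\to b$ with values $y$ and $z>0$. If $a$ invites nobody and reports a positive value, safety gives her the item, and by IR she pays at most her report. Her report can be arbitrarily small, so her truthful utility satisfies $u_a(y,z)\ge y$.

Suppose that the welfare is always at least $\alpha z$. When $a$ has value $t$, buyer $b$ must win with probability at least $\alpha-t/z$. So $a$ wins with probability at most $1-\alpha+t/z$. The envelope formula at $y=\alpha z$ gives
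\[
\alpha z\le u_a(0,z)+\alpha z-\alpha^2z/2.
\]
Thus at $y=0$ the seller pays $a$ at least $\alpha^2z/2$. The revenue is nonnegative, so $b$ pays some $p(z)\ge\alpha^2z/2$.

Let $x(z)$ be $b$'s winning probability at $y=0$. By IC, $p(z)\le p(z_0)+z(x(z)-x(z_0))$ for all $z,z_0$. Since $x$ is nondecreasing and bounded, letting $z\to\infty$ and then $z_0\to\infty$ gives $\limsup p(z)/z\le0$. This is a contradiction.
\end{proof}

For Theorem~\ref{thm:lower}, we build trees from \emph{links}. A link is a directed path of $\lambda$ buyers, together with a bundle and a scale $c\ge1$. One uniformly random buyer on the path is its \emph{bidder}. She has a value uniform on $[0,c]$ for any set containing the bundle, and value $0$ for other sets. She \emph{wins} if she receives such a set. The other buyers have zero valuations. All these random choices are independent.

In an \emph{open} link, the whole path is present, and its last buyer invites the first buyers of its child links. In a \emph{closed} link, the bidder invites nobody.

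\begin{lemma}\label{lem:link}
Fix a tree of links in which $W(Q)\le U$ always, and let $\lambda=hU$. Suppose that it contains a path of $h$ open links, no two of whose bidders can both win. Let $x_l$ be the probability that the $l$-th of these bidders wins when her link is closed. In any IC and IR auction with nonnegative revenue, $\sum_{l=1}^hx_l\le2$.
\end{lemma}
\begin{proof}
Fix everything except the value of bidder $l$. Let $u,x$ be her utility and winning probability when the link is open, and let $u',x'$ be those when it is closed. By IR and IC,
\[
\int_0^cx'\le u'(c)\le u(c)=u(0)+\int_0^cx .
\]
When her value is $0$, the open profile does not depend on her position in the link. At that profile all utilities are nonnegative, and they sum to at most $U$. So the average of $u(0)$ over her $\lambda$ positions is at most $1/h$.

Divide by $c\ge1$ and take expectations. Then $x_l$ exceeds her winning probability in the original tree by at most $1/h$. These $h$ winning probabilities sum to at most $1$.
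\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Part 1.} For each of the $m=h^h$ items $e$, attach to the seller a separate path of $h$ links with bundle $\{e\}$ and scales $h,h^2,\dots,h^h$. All valuations are additive. We have $U=h^{2h}$ and $n=mh\lambda=h^{3h+2}$. Independently on each path, close one link, choosing link $l$ with probability $h^{-l}/\zeta$, where $\zeta=\sum_{l=1}^hh^{-l}\le1$.

Fix an item and the closed links of the other paths. If link $l$ is closed, all earlier bidders on the item's path have value at most $h^{l-1}$. By Lemma~\ref{lem:link}, the expected welfare from the item is at most
\[
\sum_{l=1}^h\frac{h^{-l}}\zeta\bigl(h^lx_l+h^{l-1}\bigr)\le\frac3\zeta .
\]
Giving it to the bidder of the closed link yields $h/(2\zeta)$ in expectation. Ignoring one buyer loses at most $h^h\le m/\zeta$. So $\mathbb E[\Wo(Q)]\ge(h/2-1)m/\zeta$, while $\mathbb E[\SW]\le3m/\zeta$. Hence $r\ge(h-2)/6$.

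\textbf{Part 2.} The seller has $h$ child links, at depth $1$. Each link at depth less than $h$ is independently open with probability $1/h$, in which case it has $h$ children. All other links are closed, and all scales are $1$. The expected number of links at each depth is $h$, and the expected number of open links is less than $h$.

Call the tree \emph{small} if it has at most $U=h^4$ links. In a small tree, give the links distinct uniformly random labels from $[U]=\{1,\dots,U\}$. The link labeled $u$ uses the identifiers $\{u\}\times[\lambda]$, so $n=U\lambda=h^9$. The items are the pairs in $[U]^2$, so $m=h^8$. The bundle of link $u$ is
\[
\{(u,u'):u'\in[U]\}\ \cup\ \{(u',u):u'\text{ labels an ancestor of }u\}.
\]
Two links have intersecting bundles exactly when one is an ancestor of the other. On trees that are not small, set $\SW=\Wo(Q)=0$ and say that nobody wins.

We use the spine decomposition of a branching process~\cite{lpp}. For an address $\omega\in[h]^h$, let $\mathcal T_\omega$ be the random tree in which all links along $\omega$ are forced to be open, the last one having no children. Let $\mathcal T_{\omega,l}$ be obtained by closing the $l$-th of them and deleting its descendants. This has the law of the original tree, conditioned on that link being present and closed.

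Each of the $h$ depths contributes one link on $\omega$ and $h-1$ subtrees of expected size at most $h$. So $\mathcal T_\omega$ has at most $h^3$ links in expectation, and it is small with probability at least $1-1/h$. When it is small, so is each $\mathcal T_{\omega,l}$, and the labels restrict to uniformly random labels. Applying Lemma~\ref{lem:link} to each small labeled realization gives
\[
\sum_{l=1}^h\Pr[\text{the $l$-th bidder on $\omega$ wins in }\mathcal T_{\omega,l}]\le2+h\cdot\frac1h=3 .
\]
There are $h^l$ addresses at depth $l$, each present with probability $h^{1-l}$. Averaging over $\omega$, the expected number of winners in closed links of the original tree is therefore at most $3h$. Adding the open links, $\mathbb E[\SW]\le4h$.

By the same counting, the expected number of closed links, counted only on small trees, is at least $h\cdot h(1-1/h)^2=(h-1)^2$. Their bundles are disjoint, their bidders have mean value $1/2$, and ignoring one buyer loses at most $1$. Hence $\mathbb E[\Wo(Q)]\ge(h-1)^2/2-1$, and $r=\Omega(h)$.
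\end{proof}

\end{document}
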